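# Escaping Saddle Points in Heterogeneous Federated Learning with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits the clients of a federated system must exchange to reach a second-order stationary point of their average loss $f$. All bounds known to us, with or without compression, are at least proportional to the model dimension $d$. We show that in high dimension the cost is set by the trace of the Hessian. If $\operatorname{tr}\nabla^2 f\le\tau$ and the initial gap is $\Delta$, then an $\epsilon$-second-order stationary point can be found with $\tilde O(\tau\Delta/\epsilon^2)$ bits per link, counting both directions. This bound does not depend on $d$ or on the heterogeneity of the data, even through a logarithm. With mean-square Lipschitz stochastic gradients, the leading sample cost is that of uncompressed SGD, with linear speedup. A matching lower bound holds for arbitrary protocols whenever $d\ge\tau\Delta/\epsilon^2$.

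The main step is to prove that SGD escapes saddle points under Gaussian perturbations whose norm is arbitrarily larger than the radius on which a Taylor expansion is valid. The same result gives dimension-free second-order guarantees from function values alone and under differential privacy.

## 1 Introduction

In federated learning (FL), $n$ clients hold local objectives $f_i:\mathbb R^d\to\mathbb R$ and cooperate through a server to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

The objective is typically nonconvex, so a point with a small gradient may be a saddle. The standard stronger target is a second-order stationary point (SOSP), where the Hessian is also nearly positive semidefinite.

**Heterogeneous federated learning.** Different clients may have unrelated data. Their gradients can then be very large at a point where the average gradient vanishes. A compressor that makes a small relative error on each local gradient can therefore destroy the average.

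**Distributed SGD with communication compression.** Error feedback repairs this loss over time. Avdiukhin and Yaroslavtsev (2021) proved that it is compatible with escaping saddle points. Chen, Li and Chi (2023) extended the guarantee to heterogeneous clients with their algorithm Power-EF. These methods shorten each message, but their bounds on the number of messages grow at least as fast as the messages shrink. The total remains at least proportional to $d$.

**Motivation.** For first-order stationarity there is a known way around the factor $d$. Hessians in learning problems often have few large eigenvalues (Ghorbani et al., 2019). Methods that exchange a few random directional derivatives can exploit this (Malladi et al., 2023; Yue et al., 2023b; Li et al., 2025). Such methods move the model by random vectors whose length grows like $\sqrt d$.

The standard proofs of saddle escape cannot tolerate these moves. They need the iterates to stay in a ball of radius about $\sqrt\epsilon$, where the Hessian is nearly constant. This leads to the following question.

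> *Can heterogeneous clients escape saddle points with total communication independent of the dimension, and if so, how many bits do they need?*

### 1.1 Our contribution

Let $f$ be $L$-smooth with a Lipschitz Hessian, and let $\tau\ge L$ be an upper bound on $\operatorname{tr}\nabla^2 f$. The value $\tau=dL$ is always admissible. We prove the following.

- **Dimension-free communication.** Our algorithm, Hot-SGD, finds an $\epsilon$-SOSP with $\tilde O(\tau\Delta/\epsilon^2)$ bits per link. The local objectives need only be differentiable.
- **Optimality.** Every protocol needs $\Omega(\min\{d,\tau\Delta/\epsilon^2\})$ bits on some link, even to find a first-order stationary point. In high dimension the bit complexity is therefore $\tilde\Theta(\tau\Delta/\epsilon^2)$, and second-order stationarity costs only logarithmic factors more than first-order stationarity.
- **Escape without localization.** An upper bound on the trace forces negative curvature to persist along the noisy trajectory unless the algorithm makes progress. The Hessian need not have low rank, and its eigenvectors may vary with $x$.
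- **Function values and privacy.** In high dimension the number of function values needed for an $\epsilon$-SOSP is also $\tilde\Theta(\tau\Delta/\epsilon^2)$. Hot-SGD also gives a private and compressed method that escapes saddle points, a direction left open by Chen et al. (2023).

**Table 1.** Total communication per client for an $\epsilon$-SOSP. Logarithms and the remaining parameters are suppressed, and a real number counts as $\tilde O(1)$ bits.

| Algorithm | Oracle | Communication bound |
|---|---|---|
| Perturbed minibatch SGD (Jin et al., 2021) | stochastic gradient | $d\epsilon^{-2}$ |
| Perturbed AGD (Jin et al., 2018) | exact gradient | $d\epsilon^{-7/4}$ |
| Compressed SGD (Avdiukhin and Yaroslavtsev, 2021) | stochastic gradient | $d\epsilon^{-13/4}$ |
| Power-EF with Top-$k$ (Chen et al., 2023) | stochastic gradient | no smaller than $d\epsilon^{-3}$ |
| Yue et al. (2023a) | exact value | $\mathrm{ED}_{1/2}\,\epsilon^{-7/4}+d\epsilon^{-3/2}$ |
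| **Hot-SGD** (Theorem 4.3) | stochastic gradient | $\tau\epsilon^{-2}$ |
| **Lower bound** (Theorem 4.4) | any | $\min\{d,\tau\epsilon^{-2}\}$ |

Here $\mathrm{ED}_{1/2}=\sup_x\sum_j|\lambda_j(\nabla^2f(x))|^{1/2}$.

### 1.2 Related works

**Communication compression.** Error feedback is analyzed by Stich et al. (2018), Richtárik et al. (2021) and Berg Thomsen et al. (2026). Huang et al. (2022) prove round lower bounds for a restricted class of algorithms with a prescribed compressor.

The use of shared random directions to replace $d$ by a trace or an effective rank appears in Malladi et al. (2023), Yue et al. (2023a,b) and Li et al. (2025). Zhang et al. (2024) use it for private first-order stationarity. We do not claim that idea. The closest second-order result is that of Yue et al. (2023a), which retains the term $d\epsilon^{-3/2}$. For a single fixed matrix of bounded nuclear norm, Needell et al. (2022) test positive semidefiniteness with few linear measurements.

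**Simulating noise with few bits.** Our communication module combines three existing ideas:

- rejection sampling with shared randomness (Harsha et al., 2010), in the spirit of the private FL scheme of Triastcyn et al. (2021);
- splitting a Gaussian into small summands (Flamich et al., 2020);
- modular aggregation (Bonawitz et al., 2017; Lu and De Sa, 2020).

**Second-order convergence of gradient methods.** We use the mirrored trajectories of Jin et al. (2021), which also underlie the analysis of Power-EF. In those works, and in the Langevin analysis of Zhang et al. (2017), the noise per coordinate decreases with $d$. Our new ingredient controls curvature when it does not. With exact gradient queries, the exponent $7/4$ is now known to be optimal (Zhou, 2026; Zhang et al., 2026). Those results count queries and do not restrict the trace.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write

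$$\gamma=\sqrt{\rho\epsilon},\qquad \Lambda=\tau\Delta/\epsilon^2,$$

where $\rho$ is the Lipschitz constant of the Hessian. Unless stated otherwise, $\tilde O$ hides only absolute constants and powers of $\log(2n\Lambda)$.

## 2 Problem Formulation

### 2.1 Nonconvex finite-sum minimization

Each $f_i$ is differentiable. The following conditions concern only the average $f$.

**Assumption 2.1.** A common initial point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$.

**Assumption 2.2.** The gradient $\nabla f$ is $L$-Lipschitz and the Hessian $\nabla^2f$ is $\rho$-Lipschitz.

**Assumption 2.3.** For some $\tau\ge L$, we have $\operatorname{tr}\nabla^2f(x)\le\tau$ for all $x$.

Assumption 2.3 is one-sided, so negative eigenvalues only help. For an example, let $f(W)=\mathbb E\,\mathcal L(Wa;b)$, where $W\in\mathbb R^{k\times p}$, $\|a\|\le1$ and $\mathcal L(\cdot;b)$ is $L_0$-smooth. Then

$$\operatorname{tr}\nabla^2f=\mathbb E\big[\|a\|^2\operatorname{tr}\nabla^2\mathcal L\big]\le kL_0,$$

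whatever the number $p$ of features. The case $k=1$ covers nonconvex generalized linear models.

Throughout, the accuracy lies in the range

$$\epsilon\le\min\{L^2/\rho,\ (\rho\Delta^2)^{1/3}/9\}.\tag{1}$$

Equivalently, $\gamma\le L$ and $27\epsilon^2\le\gamma\Delta$. In particular, $1\le\tau/\gamma\le\Lambda$.

### 2.2 Local stochastic gradient oracle

A query by client $i$ at $x$ returns $\nabla f_i(x)+\zeta_i(x;\omega)$, where $\omega$ is a fresh independent sample.

**Assumption 2.4.** For some $\sigma<\infty$ and $\tilde L\in[0,\infty]$, and for all $i$ and $x\ne y$,

$$\mathbb E\zeta_i(x;\omega)=0,\qquad \mathbb E\|\zeta_i(x;\omega)\|^2\le\sigma^2,\qquad \mathbb E\|\zeta_i(x;\omega)-\zeta_i(y;\omega)\|^2\le\tilde L^2\|x-y\|^2.$$

This is weaker than the sub-Gaussian and Lipschitz conditions of Chen et al. (2023). When $\tilde L=\infty$, it requires only unbiasedness and bounded variance.

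### 2.3 Communication compression

We count all bits sent in either direction on each client–server link. The parties share a random seed, as is usual for random sparsification. Unlike Chen et al. (2023), we design the encoding ourselves and do not take a contractive compressor as given.

## 3 Proposed Algorithm

The algorithm simulates the recursion

$$y_t=x_t-\eta g_t,\qquad x_{t+1}=y_t+r\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).\tag{2}$$

Here $g_t=\frac1n\sum_i g_t^{(i)}$, and $g_t^{(i)}$ averages $B$ queries by client $i$ at $x_t$. The scale $r$ will not depend on $d$.

### 3.1 Gaussian aggregation

Suppose client $i$ holds $a_i\in\mathbb R^d$, and let $a=\sum_i a_i$. The module $\mathrm{GA}$ gives all parties a common sample whose law is close to $\mathcal N(a,I)$. Its parameters are a bound $A\ge1$ on $\|a\|$ and an integer $\ell\ge10$. Put

$$\nu=e^{-\ell},\qquad Q=2\big\lceil n\sqrt{2\ell}A/\nu+n\big\rceil+1.$$

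A *probe* uses a fresh shared vector $\xi\sim\mathcal N(0,I)$. Client $i$ uploads $\lfloor n\langle a_i,\xi\rangle/\nu\rfloor$ modulo $Q$. The server adds these residues, takes the representative in $(-Q/2,Q/2)$, and multiplies it by $\nu/n$. The result $\pi(\xi)$ satisfies

$$|\pi(\xi)-\langle a,\xi\rangle|\le\nu\quad\text{whenever}\quad|\langle a,\xi\rangle|\le\sqrt{2\ell}A.\tag{3}$$

Indeed, the unreduced sum then lies in $(-Q/2,Q/2)$, however large its individual terms are.

The module has three steps.

1. Make $\ell$ probes and let $\hat A$ be the largest value of $|\pi(\xi)|$. The server announces $m=\lceil8\ell(\hat A+1)^2\rceil$.
2. Make $8m$ more probes. The server accepts each vector $\xi$ independently with probability $\min\{1,\exp(\pi(\xi)/\sqrt m-1)\}$ and announces its decisions.
3. Every party outputs $m^{-1/2}$ times the sum of the first $m$ accepted vectors. If fewer than $m$ are accepted, the output is $0$.

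**Lemma 3.1 (Simulation).** Let $\delta\in(0,1)$ and $\ell=\lceil C\log(2A/\delta)\rceil$ for a sufficiently large absolute constant $C$. If $\|a\|\le A$, the module can be coupled with a vector $z\sim\mathcal N(a,I)$ so that, with probability at least $1-\delta$, it outputs $z$ and uses $O(\ell^2(1+\|a\|^2))$ probes. Each probe costs $O(\ell+\log n)$ bits per link.

### 3.2 Hot-SGD

**Algorithm 1 (Hot-SGD).** The inputs are $x_0,\eta,r,B,T,A,\ell$.

1. For $t=0,\dots,T-1$:
   - each client computes its minibatch gradient $g_t^{(i)}$ at $x_t$;
   - the parties run $\mathrm{GA}$ on $a_i=-\eta g_t^{(i)}/(nr)$ and obtain $z_t$;
   - every party sets $x_{t+1}=x_t+rz_t$.
2. Output $x_{t^*}$, where $t^*$ is drawn uniformly from $\{0,\dots,T-1\}$ using the shared seed.

### 3.3 Discussion

**Data heterogeneity.** Probes are linear, so large opposing local gradients cancel modulo $Q$. No error buffer is needed, and no party ever transmits the model.

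**Gradient perturbation.** A step costs about $1+\eta^2\|g_t\|^2/r^2$ probes, so more noise means less communication. The noise raises the expected objective by at most $\tau r^2/2$. Balancing this against the descent $\eta\epsilon^2$ suggests $r^2\approx\eta\epsilon^2/\tau$. This exceeds the usual perturbation variance by a factor of about $dL/\tau$, which explains the name of the algorithm.

**Persistence of curvature.** One perturbation now has length about $r\sqrt d$. Lipschitz continuity of the Hessian therefore says nothing useful about consecutive iterates. We instead follow two auxiliary points $x_t\pm Ru_t$ that receive the same noise as $x_t$.

At a saddle, these points can be placed so that their average height is below $f(x_t)$. The trace bound prevents the noise from lifting them much. Hence either $f(x_t)$ falls, or the second difference through the three points stays negative. In the latter case two mirrored trajectories separate exponentially, which forces large gradients along one of them.

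## 4 Performance Guarantees

**Definition 4.1.** A point $x$ is an $\epsilon$-FOSP if $\|\nabla f(x)\|\le\epsilon$. It is an $\epsilon$-SOSP if, in addition, $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

Set $c=10^{-4}$, $\iota=60+6\ln(\tau/\gamma)$ and $\bar\epsilon=c\epsilon/\iota^2$. The parameters are

$$\eta=\frac1{2L},\qquad r^2=\frac{\eta\bar\epsilon^2}{\tau},\qquad T=\Big\lceil\frac{\Delta}{\eta\bar\epsilon^2}\Big\rceil,\qquad B=1+\Big\lfloor\frac{2\sigma^2}{n\bar\epsilon^2}+\frac{\iota^2\bar L^2}{c^2n\gamma^2}\Big\rfloor,\tag{4}$$

where $\bar L=\min\{\tilde L,40\sigma/r\}$. We have not optimized constants or logarithms.

**Second-order convergence guarantee.** The central result concerns the recursion itself.

**Theorem 4.2 (Convergence under large perturbations).** Suppose that Assumptions 2.1–2.4 and (1) hold. Run (2) with the parameters (4), and let $t^*$ be uniform on $\{0,\dots,T-1\}$. Then $x_{t^*}$ is an $\epsilon$-SOSP with probability at least $0.99$.

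Combining it with Lemma 3.1 gives the communication bound.

**Theorem 4.3 ($\epsilon$-SOSP complexity).** In the same setting, run Algorithm 1 with $A^2=400\tau\eta T$ and with $\ell$ as in Lemma 3.1 for $\delta=1/(100T)$. With probability at least $0.9$, its output is an $\epsilon$-SOSP and every link carries at most

$$O\Big(\frac{\tau\Delta}{\epsilon^2}\log^7(2n\Lambda)\Big)$$

bits. The number of rounds is $\tilde O(L\Delta/\epsilon^2)$. The number of oracle queries per client is

$$\tilde O\left(\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{n\epsilon^2}+\frac{\min\{\tilde L^2,\ L\tau\sigma^2/\epsilon^2\}}{n\rho\epsilon}\right)\right).$$

Stopping when the bit budget is exhausted makes the communication bound hold on every run, with the same success guarantee. For fixed finite $\tilde L$ and $\sigma>0$, the leading sample term is $L\Delta\sigma^2/(n\epsilon^4)$, as for uncompressed first-order SGD.

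**Optimality.** The lower bound allows arbitrary randomized protocols, shared randomness and unlimited local computation.

**Theorem 4.4 (Lower bound).** Fix $d,n\ge1$ and parameters satisfying $\tau\ge L$ and (1). Suppose that, on every instance satisfying Assumptions 2.1–2.3, a protocol lets the server output an $\epsilon$-FOSP with probability at least $1/2$. Then in the worst case some link carries at least $\min\{d,\Lambda\}/12-2$ bits. This holds even if each client knows its local function exactly.

**Consequences.** The two bounds also determine the effect of the dimension under any Schatten-$p$ bound on the Hessian with $p<\infty$.

**Corollary 4.5 (Schatten norms).** Let $1\le p<\infty$. Replace Assumption 2.3 by the condition that $\nabla^2f$ has Schatten-$p$ norm at most $L$ everywhere. For $d\ge(L\Delta/\epsilon^2)^p$, the number of bits per link needed to find an $\epsilon$-SOSP is $\tilde\Theta(d^{1-1/p}L\Delta/\epsilon^2)$.

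**Corollary 4.6 (Function values).** Under Assumptions 2.1–2.3 and (1), $\tilde O(\Lambda)$ exact evaluations of $f$ suffice to find an $\epsilon$-SOSP with probability $0.9$. Any algorithm that uses only such evaluations and succeeds with probability $1/2$ needs at least $\min\{d,\Lambda\}/16-1$ of them.

**Corollary 4.7 (Privacy).** Let each $f_i$ be an average of $N/n$ differentiable $G$-Lipschitz losses, one per record. Let $\varepsilon_{\rm p},\delta_{\rm p}\in(0,1)$, fix the parameters independently of the data, and suppose that

$$N\ge\frac{8G\sqrt{\tau\Delta\ln(2/\delta_{\rm p})}}{\varepsilon_{\rm p}\bar\epsilon^2}.$$

Run Algorithm 1 with exact local gradients and without a bit cap. Use $A^2=\max\{400\tau\eta T,\eta^2G^2/r^2\}$ and $\delta=\delta_{\rm p}/(100T)$. Then the sequence of iterates is $(\varepsilon_{\rm p},\delta_{\rm p})$-differentially private under replacement of one record.

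If Assumptions 2.1–2.3 hold, the accuracy and bit guarantees of Theorem 4.3 also hold, with logarithms that now include $G/\epsilon$ and $1/\delta_{\rm p}$.

This privacy guarantee covers the released models. The seed and the messages stay among the participants.

## 5 Conclusion

In high dimension, $\tilde\Theta(\tau\Delta/\epsilon^2)$ bits per link are necessary and sufficient to find a second-order stationary point under arbitrary heterogeneity. One Gaussian perturbation serves to shorten the messages, escape the saddle points and protect the records.

Our bounds match only when $d\ge\tau\Delta/\epsilon^2$. In smaller dimension, uncompressed accelerated methods can be cheaper. We also do not claim optimal numbers of rounds or samples. It remains open whether the optimal bit count can be attained in $\tilde O(\epsilon^{-7/4})$ rounds.

## A Technical Preparation

### A.1 The effect of one perturbation

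Define the *slack* at $y$ by

$$q(y)=f(y)+\frac{\tau r^2}{2}-\mathbb Ef(y+r\xi),\qquad\xi\sim\mathcal N(0,I).$$

**Lemma A.1.** For every $y$, we have $q(y)\ge0$.

*Proof.* Gaussian integration by parts gives

$$\frac{d}{ds}\mathbb Ef(y+s\xi)=\mathbb E\langle\nabla f(y+s\xi),\xi\rangle=s\,\mathbb E\operatorname{tr}\nabla^2f(y+s\xi)\le s\tau.$$

Both operations are valid because the Hessian is bounded. Integrate over $s\in[0,r]$. ∎

This is the only place where the upper bound uses the trace condition.

### A.2 Proof of Lemma 3.1

A standard normal variable $Z$ satisfies $\Pr(|Z|<1/2)\le1/2$ and $\Pr(|Z|>\sqrt{2\ell})\le2e^{-\ell}$. Hence, except with probability $2^{-\ell}+2\ell e^{-\ell}$, the first $\ell$ probe vectors satisfy

$$\|a\|/2\le\max_j|\langle a,\xi_j\rangle|\le\sqrt{2\ell}\,\|a\|.$$

Condition on such an outcome. By (3),

$$\max\{8\ell,\ 2\ell\|a\|^2\}\le m\le O\big(\ell^2(1+\|a\|^2)\big).$$

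Put $b=a/\sqrt m$. Let $\alpha(\xi)$ be the acceptance probability in step 2, and let $\alpha^*(\xi)=e^{\langle b,\xi\rangle-1}$.

On the event $E=\{|\langle a,\xi\rangle|\le\sqrt{2\ell}\|a\|\}$, we have $\alpha^*\le1$ and (3) applies. Since $s\mapsto\min\{1,e^s\}$ is 1-Lipschitz, $|\alpha-\alpha^*|\le\nu$ on $E$. Also $\mathbb E(\alpha^*)^2=e^{2\|b\|^2-2}\le1$, so $\mathbb E(\alpha-\alpha^*)^2\le2$. By Cauchy–Schwarz,

$$\mathbb E|\alpha-\alpha^*|\le\nu+\sqrt{2\Pr(E^c)}\le3e^{-\ell/2}.$$

Weighting the standard Gaussian by $\alpha^*$ gives $\mathcal N(b,I)$ times the constant $e^{\|b\|^2/2-1}\ge1/e$. Consequently, the law of an accepted vector is within total variation distance $9e^{-\ell/2}$ of $\mathcal N(b,I)$.

The acceptance rate is at least $1/e-3e^{-\ell/2}\ge1/4$. By a Chernoff bound, fewer than $m$ of the $8m$ vectors are accepted with probability at most $e^{-m/4}\le e^{-2\ell}$.

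In an unlimited sequence of trials, the first $m$ accepted vectors are independent and identically distributed. A sum of $m$ independent $\mathcal N(b,I)$ vectors, divided by $\sqrt m$, has law $\mathcal N(a,I)$. The coupling therefore fails with probability at most

$$2^{-\ell}+2\ell e^{-\ell}+e^{-2\ell}+O\big(\ell^2A^2e^{-\ell/2}\big)\le\delta.$$

Finally, $\log Q=O(\ell+\log n)$, and the server's announcements take $O(m)$ bits. ∎

## B Proof of First-order Convergence

Until the proof of Theorem 4.3, all iterates follow the exact recursion (2), continued indefinitely. Define the *progress* of step $t$ by

$$P_t=\frac\eta2\|g_t\|^2+q(y_t)\ge0.$$

The slack is included because the noise itself can lower $f$ when the trace is negative.

**Lemma B.1 (Descent lemma).** For every integer $T'\ge1$,

$$\mathbb E\sum_{t<T'}P_t\le\Delta+T'\eta\bar\epsilon^2.$$

*Proof.* Condition on $x_t$. The estimate $g_t$ is unbiased and has variance at most $\sigma^2/(nB)\le\bar\epsilon^2/2$. By smoothness and $\eta=1/(2L)$,

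$$\mathbb Ef(y_t)\le f(x_t)-\eta\|\nabla f(x_t)\|^2+\frac\eta4\mathbb E\|g_t\|^2\le f(x_t)-\frac\eta2\mathbb E\|g_t\|^2+\frac{\eta\bar\epsilon^2}2.$$

The definitions of $q$ and $r$ give

$$\mathbb Ef(x_{t+1})=\mathbb E[f(y_t)-q(y_t)]+\eta\bar\epsilon^2/2.$$

Thus $\mathbb EP_t\le f(x_t)-\mathbb Ef(x_{t+1})+\eta\bar\epsilon^2$. Take full expectations and sum over $t$. ∎

Since $\Delta\le T\eta\bar\epsilon^2$, the lemma yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le4\bar\epsilon^2.\tag{5}$$

## C Proof of Second-order Convergence

We show that negative curvature forces progress $\mathcal F$ within $K$ steps with constant probability, where

$$K=\Big\lceil\frac{\iota}{\eta\gamma}\Big\rceil,\qquad h=\eta K,\qquad R=\frac1{4\rho h},\qquad\mathcal F=\frac{R^2}{32h}.$$

Because $\eta\gamma\le1/2$, we have $\iota\le\gamma h\le2\iota$. Substituting (4), and using $\rho\epsilon=\gamma^2$ and $\gamma\le L\le\tau$, gives

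$$\frac{Kr^2}{R^2}\le128c^2,\qquad\frac{\bar L^2}{nB\rho^2R^2}\le64c^2,\qquad\frac Rr\le\frac{\iota\tau}{2c\gamma}<\frac{e^{\iota/3}}{25}.\tag{6}$$

For the last inequality, note that $e^{\iota/3}=e^{20}(\tau/\gamma)^2$ and $\iota\le60\tau/\gamma$. The first inequality implies $r\le R/8$. Also $K\le T$, because $\iota\bar\epsilon^2\le\gamma\Delta$.

### C.1 Persistence of negative curvature

For $\|u\|\le1$, define the second difference

$$S(x,u)=\frac{f(x+Ru)+f(x-Ru)-2f(x)}{R^2}.$$

Taylor's theorem for $f$ and $\nabla f$ at $x$ gives

$$|S(x,u)-u^\top\nabla^2f(x)u|\le\frac{\rho R}3,\qquad\|\nabla_xS\|\le\rho,\qquad\|\nabla_uS-2\nabla^2f(x)u\|\le\rho R.\tag{7}$$

The next lemma replaces localization. A perturbation of any length can increase $S$, on average, only by an amount proportional to the slack.

**Lemma C.1 (Perturbation step).** For fixed $y$ and $u$,

$$\mathbb ES(y+r\xi,u)\le S(y,u)+\frac{2q(y)}{R^2},\qquad\operatorname{Var}S(y+r\xi,u)\le\rho^2r^2.$$

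*Proof.* By the definition of $q$,

$$\mathbb ES(y+r\xi,u)-S(y,u)=\frac{2q(y)-q(y+Ru)-q(y-Ru)}{R^2}.$$

The last two slacks are nonnegative by Lemma A.1. The variance bound follows from (7) and the Gaussian Poincaré inequality $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$. ∎

The direction $u$ will evolve by an inexact power iteration. This also nearly preserves negative curvature.

**Lemma C.2 (Direction step).** Let $H=\nabla^2f(x)$, let $u$ be a unit vector, and suppose that $p=u-\eta(Hu+w)\ne0$. Then $u^+=p/\|p\|$ satisfies

$$S(x,u^+)\le S(x,u)+4\eta\|w\|^2+\eta\rho^2R^2.$$

*Proof.* Put $e=u^+-u$ and $M=I-\eta H\succeq I/2$. We have $Mu=p+\eta w$ and $\langle p,e\rangle=\|p\|(1-\langle u^+,u\rangle)\ge0$. Since $u$ and $u^+$ are unit vectors,

$$\eta\big(u^\top Hu-(u^+)^\top Hu^+\big)=2\langle Mu,e\rangle+e^\top Me\ge-2\eta\|w\|\|e\|+\frac{\|e\|^2}2.$$

By (7), the function $u\mapsto S(x,u)-u^\top Hu$ is $\rho R$-Lipschitz on the unit ball. Hence

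$$S(x,u^+)-S(x,u)\le(2\|w\|+\rho R)\|e\|-\frac{\|e\|^2}{2\eta}\le\frac\eta2(2\|w\|+\rho R)^2,$$

which implies the claim. ∎

### C.2 Escaping saddle points

**Lemma C.3 (Progress from negative curvature).** Condition on any history with $\lambda_{\min}(\nabla^2f(x_t))\le-\gamma$. Then $\sum_{k=t}^{t+K-1}P_k\ge\mathcal F$ with probability at least $1/4$.

*Proof.* Shift time so that $t=0$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(x_0)$.

**Step 1: Coupling sequences.** Run a second copy of (2) from $x_0$, marked by primes. It uses the same oracle samples and the same Gaussian vectors, except that

$$\xi_0'=\xi_0-2\langle v,\xi_0\rangle v.$$

The two runs have the same law. For $k\ge1$, let

$$D_k=\operatorname{sign}(\langle v,\xi_0\rangle)(x_k-x_k'),\qquad u_k=D_k/\|D_k\|.$$

Set $u_0=v$, and set $u_k=v$ if $D_k=0$. Then $D_1=2r|\langle v,\xi_0\rangle|v$, so $u_1=v$. For $k\ge1$, we have $x_{k+1}-x_{k+1}'=y_k-y_k'$. Thus, for every $k\ge0$, the direction $u_{k+1}$ is determined before $\xi_k$ is drawn.

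**Step 2: A good event.** Define

$$M_k=S(x_{k+1},u_{k+1})-\mathbb E_\xi S(y_k+r\xi,u_{k+1}),$$

$$\beta_k=\frac{\|g_k-g_k'-\nabla f(x_k)+\nabla f(x_k')\|}{\max\{\|D_k\|,\ r/20\}}.$$

By Step 1 and Lemma C.1, the $M_k$ are martingale differences with variance at most $\rho^2r^2$. By Assumption 2.4, the numerator of $\beta_k$ has conditional second moment at most $\min\{\tilde L^2\|D_k\|^2,4\sigma^2\}/(nB)$. Hence $\mathbb E\beta_k^2\le\bar L^2/(nB)$.

Let $\mathcal G$ be the event that

$$\frac1{20}\le|\langle v,\xi_0\rangle|\le2,\qquad\max_{k\le K}\Big|\sum_{j<k}M_j\Big|\le\rho R,\qquad\sum_{k=1}^{K-1}\beta_k^2\le\frac{K\rho^2R^2}4.$$

The first condition fails with probability at most $0.09$. By Kolmogorov's maximal inequality and (6), the second fails with probability at most $128c^2$. By Markov's inequality and (6), the third fails with probability at most $256c^2$. Thus $\Pr(\mathcal G)\ge1/2$.

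It suffices to show that, on $\mathcal G$, at least one run makes progress $\mathcal F$. Suppose instead that $\mathcal G$ holds and that both $\sum_{k<K}P_k$ and $\sum_{k<K}P_k'$ are less than $\mathcal F$.

**Step 3: The runs stay close to each other.** By Cauchy–Schwarz,

$$\eta\sum_{k<K}\|g_k\|\le\sqrt{2h\mathcal F}=R/4,\tag{8}$$

and the same bound holds for the second run. All perturbations after the first cancel in $D_k$. Therefore

$$\|D_k\|\le4r+R/2\le R\qquad(1\le k\le K).\tag{9}$$

Neither run is claimed to stay near $x_0$.

**Step 4: The runs separate.** We prove by induction that

$$\|D_k\|\ge\frac r{20}(1+\eta\gamma/2)^{k-1}\qquad(1\le k\le K).\tag{10}$$

The case $k=1$ holds because $\|D_1\|\ge r/10$. Assume (10) through some index $k<K$, and write $H_j=\nabla^2f(x_j)$.

For $1\le j\le k$, we have $r/20\le\|D_j\|\le R$. Expanding $\nabla f(x_j')$ around $x_j$ gives

$$D_{j+1}=\|D_j\|\big(u_j-\eta(H_ju_j+w_j)\big),\qquad\|w_j\|\le\rho R/2+\beta_j.\tag{11}$$

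On $\mathcal G$, it follows that

$$\sum_{j=1}^k\|w_j\|^2\le K\rho^2R^2,\qquad\eta\sum_{j=1}^k\|w_j\|\le h\rho R=\frac14.\tag{12}$$

For $0\le i<k$, split step $i$ into three changes:

$$(x_i,u_i)\to(x_i,u_{i+1})\to(y_i,u_{i+1})\to(x_{i+1},u_{i+1}).$$

Apply Lemma C.2 to the first change, (7) to the second, and Lemma C.1 to the third. The first change is trivial when $i=0$, and we put $w_0=0$. This gives

$$S(x_{i+1},u_{i+1})-S(x_i,u_i)\le4\eta\|w_i\|^2+\eta\rho^2R^2+\rho\eta\|g_i\|+\frac{2q(y_i)}{R^2}+M_i.$$

Sum over $i<j$, where $j\le k$. Using (8), (12), the event $\mathcal G$ and $\sum_{i<K} q(y_i)<\mathcal F$, we obtain

$$S(x_j,u_j)-S(x_0,v)\le5h\rho^2R^2+\frac{\rho R}4+\frac{2\mathcal F}{R^2}+\rho R=\frac{11}4\rho R.$$

Two applications of the first bound in (7) now give

$$u_j^\top H_ju_j\le-\gamma+4\rho R=-\gamma+\frac1h\le-\frac\gamma2\qquad(1\le j\le k).$$

Taking the inner product of (11) with $u_j$ shows that

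$$\|D_{j+1}\|\ge\|D_j\|\big(1+\eta\gamma/2-\eta\|w_j\|\big)\ge\|D_j\|(1+\eta\gamma/2)(1-\eta\|w_j\|).$$

By (12), $\prod_{j=1}^k(1-\eta\|w_j\|)\ge3/4$. Hence $\|D_{k+1}\|\ge\frac{3r}{40}(1+\eta\gamma/2)^k$, which completes the induction.

**Step 5: Contradiction.** Since $\eta\gamma/2\le1/4$, we have $(1+\eta\gamma/2)^{K-1}\ge\frac45e^{\gamma h/3}$. By (10) and (6),

$$\|D_K\|\ge re^{\iota/3}/25>R.$$

This contradicts (9). So, with probability at least $1/2$, one of the two runs makes progress $\mathcal F$. They have the same law, and therefore each does so with probability at least $1/4$. ∎

### C.3 Convergence

*Proof of Theorem 4.2.* Lemma C.3 and $P_k\ge0$ imply

$$\frac{\mathcal F}4\Pr\big(\lambda_{\min}(\nabla^2f(x_t))\le-\gamma\big)\le\mathbb E\sum_{k=t}^{t+K-1}P_k.$$

Sum over $t<T$. Each $P_k$ occurs at most $K$ times, and only indices $k<2T$ occur. By Lemma B.1, the right sides add up to at most

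$$K(\Delta+2T\eta\bar\epsilon^2)\le3hT\bar\epsilon^2.$$

Therefore

$$\Pr\big(\lambda_{\min}(\nabla^2f(x_{t^*}))\le-\gamma\big)\le\frac{12h\bar\epsilon^2}{\mathcal F}=6144\rho^2h^4\bar\epsilon^2\le98304c^2<10^{-3}.$$

By (5) and Markov's inequality, $\Pr(\|\nabla f(x_{t^*})\|>\epsilon)\le4c^2$. A union bound finishes the proof. ∎

*Proof of Theorem 4.3.* In the exact recursion, put $a_t=-\eta g_t/r$. By (5), $\mathbb E\sum_{t<T}\|a_t\|^2\le4\tau\eta T$. Hence $\sum_{t<T}\|a_t\|^2\le A^2$ with probability at least $0.99$.

Couple Algorithm 1 to the exact recursion, using the same oracle samples and the same $t^*$. Use the coupling of Lemma 3.1 as long as the iterates agree and $\|a_t\|\le A$. Otherwise continue the exact recursion with fresh Gaussian vectors. The probability that any application of the lemma fails is at most $T\delta=0.01$.

With probability at least $0.97$, the processes therefore agree, the output is an $\epsilon$-SOSP, and the number of probes is $O(\ell^2(T+A^2))$. We have $T\le A^2$ and $\eta T\le2\Delta/\bar\epsilon^2$, so $A^2=O(\iota^4\Lambda)$. Both $\iota$ and $\ell$ are $O(\log(2\Lambda))$. Multiplying by the cost of a probe gives the bit bound.

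There are $2T$ rounds and $BT$ queries per client. Substituting (4) gives the stated counts. ∎

## D Proofs of the Lower Bound and the Corollaries

*Proof of Theorem 4.4.* We use a counting argument, as in Tsitsiklis and Luo (1987), on a family of functions indexed by a unit vector $v$. Take $x_0=0$, and put

$$k=\min\{d,\Lambda\},\qquad\lambda=\frac{k\epsilon^2}{2d\Delta}=\min\Big\{\frac{\epsilon^2}{2\Delta},\frac\tau{2d}\Big\}.$$

Define

$$\psi(s)=\begin{cases}0,&s\le0,\\4s^3-4s^4,&0\le s\le1/2,\\s-1/4,&s\ge1/2.\end{cases}$$

Then $\psi$ is twice continuously differentiable, with $0\le\psi'\le1$ and $0\le\psi''\le3$. The function $\psi''$ is 24-Lipschitz. Let

$$\phi_v(x)=\Delta+\frac\lambda2\|x\|^2-2\epsilon\langle v,x\rangle,\qquad f_v(x)=\Delta\,\psi(\phi_v(x)/\Delta).$$

**Step 1: The assumptions hold.** We have $f_v\ge0$ and $f_v(0)\le\Delta$. Moreover,

$$\|\nabla\phi_v\|^2=4\epsilon^2+2\lambda(\phi_v-\Delta).$$

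So $\|\nabla\phi_v\|\le2\epsilon$ wherever $\psi''(\phi_v/\Delta)\ne0$. The Hessian is

$$\nabla^2f_v=\psi'\lambda I+\frac{\psi''}\Delta\nabla\phi_v\nabla\phi_v^\top.\tag{13}$$

By (1), its second term has norm at most $12\epsilon^2/\Delta\le L/2$, and $\lambda\le L/2$. Thus $\|\nabla^2f_v\|\le L$ and $\operatorname{tr}\nabla^2f_v\le d\lambda+L/2\le\tau$. Differentiating (13) along line segments bounds the Lipschitz constant of the Hessian by

$$\frac{24(2\epsilon)^3}{\Delta^2}+\frac{9\lambda(2\epsilon)}\Delta\le\frac{201\epsilon^3}{\Delta^2}\le\rho.$$

**Step 2: Stationary points correlate with $v$.** Let $x$ be an $\epsilon$-FOSP. If $\phi_v(x)\le\Delta/2$, then

$$2\epsilon\langle v,x\rangle\ge\frac\Delta2+\frac\lambda2\|x\|^2\ge\sqrt{\lambda\Delta}\,\|x\|.$$

Otherwise $\psi'=1$, so $\|\lambda x-2\epsilon v\|\le\epsilon$, and the angle between $x$ and $v$ is at most $\pi/6$. In both cases $x\ne0$ and

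$$\langle v,x/\|x\|\rangle\ge\sqrt{k/(8d)}.\tag{14}$$

**Step 3: Counting.** Draw $v$ uniformly from the unit sphere. Give $nf_v$ to client 1 and the zero function to every other client.

A spherical cap $\{v:\langle v,e\rangle\ge s\}$, with $\|e\|=1$ and $0\le s<1$, has measure at most $e^{-ds^2/2}$ (Ball, 1997). A fixed point $x$ therefore satisfies (14) with probability at most $e^{-k/16}$.

Suppose that the link of client 1 carries at most $b$ bits. Once all random seeds are fixed, the server has at most $2^{b+1}$ possible outputs. Success with probability $1/2$ requires $2^{b+1}e^{-k/16}\ge1/2$. Hence $b\ge k/12-2$. ∎

*Proof of Corollary 4.5.* By Hölder's inequality, $\tau=d^{1-1/p}L$ is admissible. Theorem 4.3 then gives the upper bound. For this $\tau$, the Hessian (13) has Schatten-$p$ norm at most $\lambda d^{1/p}+L/2\le L$. The condition on $d$ is equivalent to $d\ge\Lambda$, so the preceding proof gives the lower bound. ∎

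*Proof of Corollary 4.6.* For the upper bound, take $n=1$ and $\sigma=0$. The algorithm accesses $f$ only through probes satisfying (3). The difference quotient $(f(x+s\xi)-f(x))/s$ is within $Ls\|\xi\|^2/2$ of $\langle\nabla f(x),\xi\rangle$. Two evaluations with sufficiently small $s$ therefore implement a probe.

For the lower bound, use $f_v$ with uniform $v$. An evaluation at $x$ is determined by $x$ and $\langle v,x\rangle$, so we may reveal this inner product. Fix the algorithm's seed and suppose that it makes $b$ queries. We may assume $b+1\le d$.

Apply Gram–Schmidt to the queries and the output, padding if necessary, to obtain orthonormal vectors $e_1,\dots,e_{b+1}$. Each $e_j$ is determined by the earlier inner products. By rotational invariance, $(\langle v,e_j\rangle)_j$ has the law of the first $b+1$ coordinates of a uniform unit vector.

The expected squared correlation of the output with $v$ is therefore at most $(b+1)/d$. By (14) and Markov's inequality, the success probability is at most $8(b+1)/k$. Hence $b\ge k/16-1$. ∎

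*Proof of Corollary 4.7.* We use the following result of Bun and Steinke (2016). An adaptive composition of $T$ Gaussian mechanisms, each with sensitivity $s$ and standard deviation $r$, is $(\kappa+2\sqrt{\kappa\ln(1/\delta')},\delta')$-differentially private for every $\delta'\in(0,1)$, where $\kappa=Ts^2/(2r^2)$.

In the exact recursion (2), the sensitivity is $s=2\eta G/N$. Thus

$$\kappa=\frac{2\eta T\tau G^2}{N^2\bar\epsilon^2}\le\frac{4\tau\Delta G^2}{N^2\bar\epsilon^4}\le\frac{\varepsilon_{\rm p}^2}{16\ln(2/\delta_{\rm p})}.$$

So the exact iterates are $(\varepsilon_{\rm p},\delta_{\rm p}/2)$-differentially private.

On every dataset, $\|a_t\|\le\eta G/r\le A$. By Lemma 3.1, the simulated iterates are within total variation distance $\delta_{\rm p}/100$ of the exact ones. This adds at most $(1+e^{\varepsilon_{\rm p}})\delta_{\rm p}/100<\delta_{\rm p}/2$ to the second privacy parameter. The proof of Theorem 4.3 applies with the larger $A$ and smaller $\delta$, which change only the value of $\ell$ in its bit bound. ∎
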